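# THE SCALAR STRUCTURE OF DROPOUT IN OVERPARAMETERIZED NORMALIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout just before a normalization layer changes the mean output approximately by one computable scalar. We ask what remains of this structure when dropout acts on every residual branch and the weights have been trained. We consider pre-normalization transformers of width $p$ with fixed depth, context length and number of heads. Operator norms are bounded, radii are bounded below, and attention scores are divided by the head dimension. One deterministic pass, carrying one extra scalar per pair of tokens, predicts every normalization radius, the mean representation and its dispersion. For smooth activations, independent rotation-invariant matrices and $p^{-1/2}\le\delta\le1/3$, its error is at most $\delta\,\mathrm{polylog}(1/\delta)$ plus a computable term for dominant coordinates. This holds for all bounded inputs at once, except with probability $e^{-\delta^2p^2}$. The exponent scales with the number of parameters. The approximation therefore survives any weight change of Frobenius norm $o(\sqrt p)$, and Bayesian training with a bounded loss on any $o(p^2)$ examples. ReLU networks obey a weaker rate in the same regimes. An explicit example shows that order $p^2$ examples can destroy the approximation. In that example, no deterministic method using few matrix-vector products improves the bound beyond logarithmic factors.

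## 1 INTRODUCTION

Monte Carlo dropout averages a network over random masks (Gal & Ghahramani, 2016). Anonymous (2027) studied one dropout site followed by normalization and a linear head. There the radius concentrates, and a scalar computed from the features approximates the mean. Their extension to earlier layers requires a small linearization error. With dropout active throughout ten language models, a fitted global scalar removed at most 16.7% of the squared change, in median. This leaves open how to describe dropout throughout a trained network.

The main obstacle is training. For independent random weights and a fixed input, the noise reaching each neuron is nearly Gaussian with a common variance. Trained weights depend on each other and on the data. The usual infinite-width description of the features has exceptional probability $e^{-\Theta(p)}$, so order $p$ examples can overturn it.

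We show that the description of the noise is much more rigid. The mean representation is one direction per token, and a rank-one update can change its image completely. Without dominant coordinates, dropout noise is spread over order $p$ directions. Changing its propagation requires moving a constant fraction of a whole matrix. We therefore propagate the mean through the actual weights and use randomness only for the noise.

**Contributions.** First, under the assumptions of Section 3, we bound the error of a deterministic pass for dropout on all residual branches. The bound is uniform over bounded inputs, allows arbitrary bounded singular values, and has exceptional probability $e^{-\delta^2p^2}$. It needs neither a small dropout rate nor stable activation patterns.

Second, we transfer the bound to trained networks. Apart from the term for dominant coordinates, a posterior trained on $N$ examples has error $\sqrt{1/p+N/p^2}$ up to logarithmic factors, for smooth activations and a bounded loss.

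Finally, we prove that the probability bound is optimal up to logarithmic factors, and that $N\asymp p^2$ is the worst-case threshold.

## 2 Related work

**Dropout before normalization.** The fixed-radius construction and the separation of mean shift from dispersion are due to Anonymous (2027). Ellmen et al. (2026) derive a similar local correction. They find empirically that applying it at every site of trained protein models nearly reproduces Monte Carlo means.

**Moment propagation.** Gaussian propagation of dropout noise goes back to Wang & Manning (2013). Later versions include Postels et al. (2019) and Wieczorek et al. (2026). Kuang & Lin (2026) bound the error of moment matching at low variance. The closest guarantee is that of Wu et al. (2026), whose mean propagation tracks a mean and the trace of a covariance. Their theorems cover polynomial MLPs at Gaussian initialization, on average over the weights, and leave trained networks open. Our pass combines their recursion with the fixed radius. The new content is the guarantee and its optimality.

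**Wide networks and training.** Schoenholz et al. (2017) analyze dropout at initialization. Tensor programs describe fixed numbers of inputs and training steps (Yang & Hu, 2021). Clerico et al. (2021) obtain a Gaussian limit for stochastic networks under lazy training. Maass & Chizat (2026) study a residual limit in which the forward dropout noise vanishes. Here it can keep a constant share of the radius. Large deviations of wide-network outputs have speed $p$ (Macci et al., 2024), and posterior kernels change when $N\asymp p$ (Li & Sompolinsky, 2021).

**Random projections.** Typical projections of a spread-out random vector are nearly Gaussian (Sudakov, 1978; Diaconis & Freedman, 1984). Lemma 9 follows the concentration approach to this fact (Meckes, 2012), applied to all rows of a matrix together. The passage from priors to posteriors is a standard change of measure.

## 3 From one scalar to a scalar pass

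**Setting.** Fix the depth $L$, the number of tokens $S$, the number of heads $J$, a keep probability $q\in\,]0,1[$ and a bound $K\ge1$. Constants $C$ depend only on these five numbers and may change between formulas. For matrices with $n$ rows, write

$$|X|:=\|X\|_{\mathrm F}/\sqrt n,\qquad \langle X,Y\rangle:=X^\top Y/n .$$

The symbol $\mathbb E$ averages over masks unless stated otherwise.

Normalization maps $H\in\mathbb R^{p\times S}$ to the matrix $Z$ with columns

$$Z_s=PH_s/r_s,\qquad r_s=\sqrt{|PH_s|^2+\varepsilon},\qquad \varepsilon>0 .$$

Here $P=I_p$ for RMSNorm and $P=I_p-p^{-1}\mathbf 1\mathbf 1^\top$ for LayerNorm. Learned gains are absorbed into the following matrices. Starting from an input $H_0$, each of the $L$ blocks maps $H$ to $H^+$ by

$$\alpha_j=\mathsf a_j(\langle R_jZ,Q_jZ\rangle),\qquad U=b_0+\sum_{j=1}^J V_j\,\phi(W_jZ+b_j)\,\alpha_j,\qquad H^+=H+(1+\zeta)\odot U. \tag{1}$$

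The mask entries are $\zeta=\beta/q-1$, with independent Bernoulli($q$) bits $\beta$. Their variance is $\rho=(1-q)/q$. Each block has its own activation, maps $\mathsf a_j$, biases and matrices

$$W_j,Q_j,R_j\in\mathbb R^{d\times p},\qquad V_j\in\mathbb R^{p\times d},\qquad \max\{3,p/K\}\le d\le Kp .$$

A feed-forward block has $\mathsf a_j\equiv I_S$. An attention block has $\phi=\mathrm{id}$ and a masked softmax for $\mathsf a_j$. A final normalization gives the output $y_\zeta=c+AZ_s/\sqrt p$ at token $s$.

**The scalar pass.** Let $G$ have independent $\mathcal N(0,\Theta)$ rows, and define

$$\mathsf m(\mu,\Theta):=\mathbb E_G\,\phi(\mu+G),\qquad \mathsf v(\mu,\Theta):=\mathbb E_G\langle\phi(\mu+G),\phi(\mu+G)\rangle-\langle\mathsf m,\mathsf m\rangle .$$

The pass carries a mean $M\in\mathbb R^{p\times S}$ and a matrix $\Sigma\in\mathbb R^{S\times S}$, starting from $(H_0,0)$. At a normalization layer it computes

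$$\bar r_s^2=|PM_s|^2+\Sigma_{ss}+\varepsilon,\qquad \Delta=\operatorname{diag}(1/\bar r_s),\qquad \bar Z=PM\Delta,\qquad \Gamma=\Delta\Sigma\Delta. \tag{2}$$

With $\mu_j=W_j\bar Z+b_j$ and $\bar\alpha_j=\mathsf a_j(\langle R_j\bar Z,Q_j\bar Z\rangle)$, the block update is

$$\bar U=b_0+\sum_jV_j\,\mathsf m(\mu_j,|W_j|^2\Gamma)\,\bar\alpha_j,\qquad \Omega=\sum_j|V_j|^2\,\bar\alpha_j^\top\mathsf v(\mu_j,|W_j|^2\Gamma)\,\bar\alpha_j, \tag{3}$$

$$M^+=M+\bar U,\qquad \Sigma^+=\Sigma+\Omega+\rho\operatorname{Diag}\big(\langle\bar U,\bar U\rangle+\Omega\big), \tag{4}$$

where $\operatorname{Diag}$ keeps the diagonal. The predicted output is $\bar y=c+A\bar Z_s/\sqrt p$.

The cost is that of a forward pass, plus $O(pS^2)$ Gaussian integrals of dimension at most two per block. For one token, $\Sigma$ is a single scalar. For one token, one block and RMSNorm, the pass gives the scalar target of Anonymous (2027).

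**Assumptions.** A network and input are *admissible* when:

- all matrices in (1) have operator norm at most $K$;
- $|H_0|$, $|b_j|$ and $|\phi(0)|$ are at most $K$;
- $\phi$ and $\mathsf a_j$ are $K$-Lipschitz, and $\|\mathsf a_j\|_{\mathrm F}\le K$;
- every $\bar r_s$ in the pass is at least $1/K$, which is automatic if $\varepsilon\ge K^{-2}$.

An activation is *smooth* if $\phi'$ is also $K$-Lipschitz, as for GELU, SiLU and tanh.

**Dominant coordinates.** Let $\operatorname{clip}_\Lambda$ truncate entries to $[-\Lambda,\Lambda]$, and set

$$\tau_\Lambda:=\sum_{\text{blocks}}|\bar U-\operatorname{clip}_\Lambda\bar U|. \tag{5}$$

The pass computes this quantity. It vanishes when all entries of the mean branch outputs are bounded by $\Lambda$. Some such term is necessary: if $H_0=0$ and $U=\sqrt p\,e_1$, one mask bit determines the radius.

## 4 Error bounds for the scalar pass

A *reference law* $\pi$ draws the matrices in (1) independently. Each has operator norm at most $K$, and its law is invariant under left and right multiplication by rotations. Its singular values are otherwise arbitrary. Examples are Haar orthogonal matrices, Gaussian matrices conditioned on their norm, and the zero matrix.

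**Theorem 1 (Uniform probability bound).** *Fix the dimensions and activations. Let $p^{-1/2}\le\delta\le1/3$ and $\Lambda\ge\log(1/\delta)$. There is a set $\mathcal G$ of weight configurations with*

$$\pi(\mathcal G)\ge1-e^{-\delta^2p^2}\quad\text{for every reference law }\pi \tag{6}$$

*and the following property. Take any configuration in $\mathcal G$. Take any admissible network and input such that each matrix $W$ in (1) and its counterpart $W^0$ in that configuration satisfy $|W-W^0|\le\delta$. Set*

$$\mathfrak e:=\begin{cases}C(\Lambda^C\delta+\tau_\Lambda)&\text{for smooth activations,}\\ C(\Lambda^C\delta+\Lambda^{-1}+\tau_\Lambda)^{2^{-L}}&\text{for Lipschitz activations.}\end{cases}$$

*Then, at every normalization layer,*

$$\max_s\big(\mathbb E(r_s-\bar r_s)^2\big)^{1/2}+|\mathbb EZ-\bar Z|+\big\|\mathbb E\langle Z-\bar Z,Z-\bar Z\rangle-\Gamma\big\|_{\mathrm F}\le\mathfrak e. \tag{7}$$

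*For every output matrix $A$,*

$$\|\mathbb Ey_\zeta-\bar y\|_2\le\|A\|_{\mathrm{op}}\,\mathfrak e,\qquad \big(\mathbb E\|y_\zeta-\bar y\|_2^2\big)^{1/2}\le\|A\|_{\mathrm{op}}\,\mathfrak e+C\Lambda^C\frac{\|A\|_{\mathrm F}}{\sqrt p}. \tag{8}$$

*The same holds for the pass that uses $|W_j^0|$ and $|V_j^0|$ in place of $|W_j|$ and $|V_j|$.*

The input, the biases, the head and the weight changes may all be chosen after seeing the reference matrices. No independence between them is required.

Equation (8) separates the mean from individual outputs. When $\mathfrak e$ is small and the head has bounded rank and norm, individual outputs are also close to $\bar y$. The expected value of a Lipschitz loss under dropout is then close to the loss of the deterministic pass. For a head of rank comparable to $p$, the mean can be accurate while the dispersion remains of order one.

## 5 Stability under training

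The zero configuration is a reference law, which gives a statement with no randomness in the weights.

**Corollary 2 (Rescaling alone).** *Suppose that every matrix in (1) satisfies $|W|\le\delta$. Then (7) and (8) hold, for admissible networks and inputs, with the ordinary forward pass in which the radius after block $\ell$ is replaced by*

$$\bar r_s^2=|PM_s|^2+\rho\sum_{k\le\ell}|\bar U_{k,s}|^2+\varepsilon .$$

Replicating every residual coordinate and hidden unit $k$ times preserves the function and the operator norms, and divides each $|W|$ by $\sqrt k$. For any fixed smooth network with independent copy masks, the error is therefore $O(k^{-1/2}\log^Ck)$. Up to logarithms, this extends the replication rate of Anonymous (2027) to all residual branches. When $|W_j|$ is of order one, the noise also smooths the activation in (3).

**Corollary 3 (Trained weights).** *Let $\pi$ be a reference law, and assume in each case that $p^{-1/2}\le\delta\le1/3$ and $\Lambda\ge\log(1/\delta)$. Bounds (7) and (8) hold for all admissible inputs in the following settings.*

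*(a) Initialize from $\pi$, let $t\ge1$, and set $\delta=\sqrt{Kt/p}$. With probability at least $1-e^{-p}$, they hold for every admissible network whose matrices have each moved by at most $\sqrt t$ in Frobenius norm.*

*(b) Take a prior with matrix marginal $\pi$, and $N$ arbitrary examples with losses $\mathcal L_i\in[0,1]$. Set $\delta=\sqrt{1/p+N/p^2}$. They hold with probability at least $1-e^{-p}$ under the posterior proportional to $e^{-\sum_i\mathcal L_i}$ times the prior. The same is true at any fixed time of a Markov chain that starts from the prior and leaves the posterior invariant.*

*(c) If the matrices have any law $\nu$, they hold with probability at least $1-(\mathrm{KL}(\nu\|\pi)+\log2)/(\delta^2p^2)$.*

Provided the final network is admissible, case (a) covers gradient flow for time $t$ on a smooth loss with values in $[0,1]$. It also covers every update of rank at most $t/(4K^2)$. A rank-one update can already change the features by order one, so these regimes include feature learning.

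## 6 The threshold at the number of parameters

We use one example for both lower bounds. Take $S=J=K=\varepsilon=1$, $L=2$, $d=p$, RMSNorm, $\phi=\mathrm{id}$ and $\mathsf a\equiv1$. Both blocks have $b_0=\mathbf 1$ and $b_1=0$. All matrices vanish except $W$ and $V$ in the second block. Under $\pi$, the matrix $W$ is Haar orthogonal. The matrix $V$ has independent $\mathcal N(0,1/(16p))$ entries, conditioned on $\|V\|_{\mathrm{op}}\le1$.

The test input is $H_0=-\mathbf 1$. It is admissible, and $\bar U=\mathbf 1$ in both blocks, so $\tau_\Lambda=0$. Below, $Z$ is the final normalized representation, and $C,c_1>0$ depend only on $q$.

**Theorem 4 (Optimality among deterministic methods).** *Let $Cp^{-1/2}\le\delta\le1/8$. Consider a deterministic method that knows $W$ and $VV^\top$, makes at most $\delta p/2$ adaptive queries $v\mapsto Vv$ or $v\mapsto V^\top v$, and returns $\widehat Z$. Then*

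$$\pi\big(|\widehat Z-\mathbb EZ|\ge c_1\delta\big)\ge e^{-C\delta^2p^2}.$$

The scalar pass is such a method and uses one query. By Theorem 1, it attains this tradeoff up to a power of $\log(1/\delta)$.

**Theorem 5 (Failure with order $p^2$ examples).** *Let $p\ge C$, and let $N\ge Cp^2$ be a multiple of $p$. There is a data set of $N$ examples, with squared losses in $[0,1]$, such that $|\mathbb EZ-\bar Z|\ge c_1$ with posterior probability at least $1-e^{-p^2}$.*

In both proofs, the second block becomes correlated with the incoming noise across order $p$ directions. Equation (4) omits this correlation, and creating it costs order $p^2$ in log-probability.

## 7 Conclusion

Under the stated conditions and without dominant coordinates, the mean and total dispersion of dropout on all residual branches are governed by a number of scalars independent of the width. This structure survives Bayesian training until the sample size is comparable to the number of parameters.

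The constants grow rapidly with depth. Dropout on attention probabilities and matrices shared between blocks are not covered. We report no experiments and do not claim that any particular pretrained model satisfies the hypotheses.

## A NOTATION GUIDE AND PROOF ROADMAP

An *array* is a function of the mask bits with values in $\mathbb R^{n\times S}$, where $n$ is one of the network widths.

| Symbol | Meaning |
|---|---|
| $\lVert X\rVert_{L^2}$ | $(\mathbb E\lvert X\rvert^2)^{1/2}$, with the Frobenius norm for $S\times S$ matrices |
| $\beta^a$ | the $LpS$ mask bits, with bit $a$ flipped |
| $\mathrm DX(\beta)$ | the matrix with columns $\operatorname{vec}(X(\beta^a)-X(\beta))$ |
| $[X]$ | $\max_\beta\lVert\mathrm DX(\beta)\rVert_{\mathrm{op}}$ |

We first treat all means as free parameters and build a network that carries only the noise (B.2). Its mask averages depend on each matrix with Lipschitz constant about $p^{-1/2}$, which gives concentration at speed $p^2$. The means have only $O(p)$ degrees of freedom, so a union bound covers all of them (B.3). We then insert the means computed from the trained network (B.4).

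## B COMPLETE PROOFS

### B.1 Concentration tools

We use two published results.

**Masks** (Boucheron et al., 2013, Theorems 3.1 and 6.7). For a real function $f$ of independent bits, put $\mathcal Df=\sum_a(f(\beta^a)-f(\beta))^2$. Then $\operatorname{Var}f\le\mathbb E\,\mathcal Df$. If $\mathcal Df\le v$ everywhere, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2v)}$.

**Rotations** (Meckes, 2019, Theorem 5.17). Let $O_1,O_2$ be independent and Haar distributed on $SO(n')$ and $SO(n)$. If $f(O_1,O_2)$ is $\lambda$-Lipschitz in Frobenius distance, then

$$\mathbb P\big(f\ge\mathbb E_Of+t\big)\le\exp\Big(-\frac{(\min\{n,n'\}-2)\,t^2}{24\lambda^2}\Big). \tag{9}$$

For our dimensions, this gives $\operatorname{Var}f\le C\lambda^2/p$.

**Lemma 6 (Mask increments).** *Let $X,Y$ be arrays.*

*(a) For deterministic $\mu$ and an entrywise map $\psi$,*
$$[\psi(\mu+X)]\le\operatorname{Lip}(\psi)[X]+\tfrac12\operatorname{Lip}(\psi')[X]^2 .$$

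*(b) If $\mathbb EX=0$, then $\mathbb P(|X_{is}|>t)\le2e^{-t^2/(2[X]^2)}$, and every deterministic matrix $B$ satisfies*
$$\|BX\|_{L^2}\le\sqrt S\,[X]\,|B|. \tag{10}$$

*(c) If $|X|,|Y|\le C$ everywhere and $[X],[Y]\le\Pi$ with $\Pi\ge1$, then*
$$\|\langle X,Y\rangle-\mathbb E\langle X,Y\rangle\|_{L^2}\le C\Pi^2p^{-1/2}.$$

*Proof.* (a) Taylor's formula gives $\mathrm D\psi(\mu+X)=\operatorname{diag}(\psi'(\mu+X))\,\mathrm DX+\mathcal R$, with $|\mathcal R_{ia}|\le\frac12\operatorname{Lip}(\psi')(\mathrm DX)_{ia}^2$. Every row and column of $\mathrm DX$ has Euclidean norm at most $[X]$. All absolute row and column sums of $\mathcal R$ are thus at most $\frac12\operatorname{Lip}(\psi')[X]^2$. By the Schur test, so is $\|\mathcal R\|_{\mathrm{op}}$.

(b) For $f=v^\top\operatorname{vec}X$ we have $\mathcal Df\le[X]^2\|v\|_2^2$. This gives the tail bound. It also gives $\mathbb E(BX)_{is}^2\le[X]^2\|B_i\|_2^2$, where $B_i$ is row $i$. Sum over $i$ and $s$.

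(c) Let $x_a$ and $y_a$ be the changes in the columns $X_s$ and $Y_{s'}$ when bit $a$ is flipped. The entry $f=X_s^\top Y_{s'}/n$ changes by $(x_a^\top Y_{s'}+X_s^\top y_a+x_a^\top y_a)/n$. Hence

$$\mathcal Df\le3n^{-2}\big(Cn\Pi^2+LpS\,\Pi^4\big)\le C\Pi^4/p. \qquad\square$$

**Lemma 7 (Gaussian moment maps).** *Let $\psi$ be $K$-Lipschitz with $|\psi(0)|\le2K$, and let $\mathsf m_\psi,\mathsf v_\psi$ be its moment maps. On the set $|\mu|,\|\Theta\|_{\mathrm F}\le C$, both are $C$-Lipschitz in $\mu$ and $\frac12$-Hölder in $\Theta$ with constant $C$. They are also $C(1+\operatorname{Lip}(\psi'))$-Lipschitz in $\Theta$.*

*Proof.* Write $G=G_0\Theta^{1/2}$ with $G_0$ standard Gaussian. The first two claims follow from Cauchy–Schwarz and $\|\Theta^{1/2}-\Theta'^{1/2}\|_{\mathrm{op}}\le\|\Theta-\Theta'\|_{\mathrm{op}}^{1/2}$.

For the last claim, we may assume by mollification that $\psi$ is twice continuously differentiable. Along the segment from $\Theta$ to $\Theta'$, the derivative of $\mathbb E_Gf(G_i)$ is

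$$\tfrac12\sum_{s,s'}(\Theta'-\Theta)_{ss'}\,\mathbb E_G\,\partial_s\partial_{s'}f(G_i).$$

Take $f(g)=\psi(\mu_{is}+g_s)$, or a product of two such factors. The second derivatives are at most $C(1+\operatorname{Lip}(\psi'))(1+\|\mu_i\|_2+\|g\|_2)$. Averaging over the rows $i$ proves the claim. □

### B.2 The centered network

For a smooth activation, let $\psi=\phi$. Otherwise let $\psi(x)$ be the average of $\phi$ over $[x-1/\Lambda,x+1/\Lambda]$. Since $\Lambda>1$, both cases satisfy

$$\operatorname{Lip}(\psi)\le K,\qquad\operatorname{Lip}(\psi')\le K\Lambda,\qquad\sup|\psi-\phi|\le K/\Lambda .$$

Equation (2) gives $|\bar Z_s|^2+\Gamma_{ss}\le1$. In an admissible pass, the quantities $\|\Delta\|_{\mathrm F}$, $|\mu_j|$, $\|\bar\alpha_j\|_{\mathrm F}$, $|\bar U|$, $|M|$ and $\|\Sigma\|_{\mathrm F}$ are therefore bounded by a constant $C_0$.

A *profile* assigns to each block arbitrary deterministic matrices $(\Delta,\mu_j,\bar\alpha_j,u)$ of the corresponding sizes, with $u\in\mathbb R^{p\times S}$. Each has norm at most $C_0$, and the entries of $u$ lie in $[-\Lambda,\Lambda]$. Given a profile and reference matrices, define $\Xi_0=0$ and

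$$\begin{aligned}E_j&=\psi(\mu_j+W_j^0\Xi\Delta)-\mathbb E\psi(\mu_j+W_j^0\Xi\Delta),\\ F&=\sum_jV_j^0E_j\bar\alpha_j,\\ \Xi^+&=\Xi+F+\zeta\odot\big(u+\chi(F)\big).\end{aligned} \tag{11}$$

The masks are those of the original network. The entrywise cutoff is $\chi(x)=\int_0^x\min\{1,(\gamma+1-|y|)_+\}\,dy$, with a level $\gamma$ for each block.

**Lemma 8.** *The levels can be chosen, depending only on $\Lambda$ and the fixed constants, so that the following holds for all profiles and all matrices of operator norm at most $K$. Each array $X\in\{\Xi,E_j,F\}$ is centered, satisfies $|X|\le C$ everywhere and $[X]\le C\Lambda^C$, and is $C$-Lipschitz in the profile for the $L^2$ norm. Moreover,*

$$\|F-\chi(F)\|_{L^2}\le C\Lambda^C\delta. \tag{12}$$

*Proof.* The mask of a block is centered and independent of $\Xi$ and $F$ in that block. Also $|\zeta_{is}|\le1/q$, and $\chi$ is 1-Lipschitz with $\chi(0)=0$. Centering, boundedness and Lipschitz dependence follow by induction from (11), with constants independent of the levels.

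Suppose that $[\Xi]\le C\Lambda^C$. Lemma 6(a) gives a deterministic number $\Pi=C\Lambda^C\ge1$ that bounds $[E_j]$ and $[F]$. Choose $\gamma=2\Pi\Lambda$. By Lemma 6(b),

$$\mathbb E\big(F_{is}-\chi(F_{is})\big)^2\le\int_0^\infty4t\,e^{-(\gamma^2+t^2)/(2\Pi^2)}\,dt=4\Pi^2e^{-2\Lambda^2}\le4\Pi^2\delta^2 .$$

This proves (12). Flipping a bit of the current block changes one entry of $\Xi^+$ by at most $(\Lambda+\gamma+1)/q$, and distinct bits change distinct entries. Earlier bits act through $\Xi$, $F$ and $\chi(F)$. Since $\operatorname{Lip}(\chi')\le1$,

$$[\Xi^+]\le[\Xi]+\Pi+q^{-1}(\Pi+\Pi^2)+q^{-1}(\Lambda+\gamma+1)\le C\Lambda^C. \qquad\square$$

### B.3 Concentration at the scale of the number of parameters

**Lemma 9 (One matrix).** *Let $X$ and $Y$ be fixed arrays with $n$ and $n'$ rows. Assume that $\mathbb EX=0$, $[X]\le C\Lambda^C$, and $|X|,|Y|,|\mu|\le C$ everywhere. Draw $W\in\mathbb R^{n'\times n}$ as in a reference law. Let $\psi$ be as in B.2 or the identity, and put*

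$$E=\psi(\mu+WX)-\mathbb E\psi(\mu+WX),\qquad\Theta=|W|^2\,\mathbb E\langle X,X\rangle .$$

*For every $t>0$, with probability at least $1-e^{-t^2p^2}$ over $W$,*

$$|\mathbb E\psi(\mu+WX)-\mathsf m_\psi(\mu,\Theta)|+\|\mathbb E\langle E,E\rangle-\mathsf v_\psi(\mu,\Theta)\|_{\mathrm F}+\|\mathbb E\langle Y,WX\rangle\|_{\mathrm F}\le C\Lambda^C(p^{-1/2}+t).$$

*Proof.* By invariance and conditioning, we may take $W=O_1DO_2$ with $D$ fixed and $O_1,O_2$ Haar rotations. Then $|W|=|D|$. Define

$$a(W)=\mathbb E\psi(\mu+WX),\qquad g(W)=\mathbb E\langle\psi(\mu+WX),\psi(\mu+WX)\rangle,\qquad h(W)=\mathbb E\langle Y,WX\rangle .$$

*Fluctuation over $W$.* For two such matrices, Cauchy–Schwarz and (10) give

$$|a(W)-a(W')|+\|g(W)-g(W')\|_{\mathrm F}+\|h(W)-h(W')\|_{\mathrm F}\le C\|(W-W')X\|_{L^2}\le\frac{C\Lambda^C}{\sqrt p}\|W-W'\|_{\mathrm F}. \tag{13}$$

In particular, every entry of $a$, $g$ and $h$ is a $C\Lambda^C$-Lipschitz function of $(O_1,O_2)$. Its variance is thus at most $C\Lambda^C/p$. Also $\mathbb E_Wh=0$. The function

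$$f=|a-\mathbb E_Wa|+\|g-\mathbb E_Wg\|_{\mathrm F}+\|h\|_{\mathrm F}$$

therefore has mean at most $C\Lambda^Cp^{-1/2}$. By (13), its Lipschitz constant is also at most $C\Lambda^Cp^{-1/2}$. Equation (9) now gives $f\le C\Lambda^C(p^{-1/2}+t)$ with probability at least $1-e^{-t^2p^2}$.

*Mean over $W$.* A row of $W$ has the law of $w=\varrho\vartheta$, where $\vartheta$ is uniform on the unit sphere and independent of the length $\varrho$. Left invariance gives $\mathbb E_W\varrho^2=|D|^2$, and (9) gives $\operatorname{Var}\varrho\le C/p$. For a nonnegative variable, the mean squared distance to its root mean square is at most twice its variance. Hence $\mathbb E_W(\varrho-|D|)^2\le C/p$.

Let $\varrho'$ be the length of an independent $\mathcal N(0,|D|^2I_n/n)$ vector. It satisfies the same bound, and $w'=\varrho'\vartheta$ has that Gaussian law. Averaging over all variables,

$$\mathbb E_{w,w'}\mathbb E\|(w-w')^\top X\|_2^2=\mathbb E_{w,w'}(\varrho-\varrho')^2\;\mathbb E|X|^2\le C/p .$$

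By Cauchy–Schwarz, replacing each row by $w'$ changes $\mathbb E_Wa$ and $\mathbb E_Wg$ by at most $Cp^{-1/2}$.

Given the masks, $w'^\top X$ is Gaussian with covariance $|D|^2\langle X,X\rangle$. By Lemma 6(c), this covariance is within $C\Lambda^Cp^{-1/2}$ of $\Theta$ in $L^2$. Lemma 7 then places $\mathbb E_Wa$ and $\mathbb E_Wg$ within $C\Lambda^Cp^{-1/2}$ of $\mathsf m_\psi$ and $\mathsf v_\psi+\langle\mathsf m_\psi,\mathsf m_\psi\rangle$, evaluated at $(\mu,\Theta)$. Finally, $\mathbb E\langle E,E\rangle=g-\langle a,a\rangle$. □

**Construction of $\mathcal G$.** Write $\widetilde\Sigma=\mathbb E\langle\Xi,\Xi\rangle$ and $\Theta_j=|W_j^0|^2\Delta^\top\widetilde\Sigma\Delta$. Let $\eta=C\Lambda^C\delta$, with $C$ sufficiently large. Let $\mathcal G$ consist of the configurations with operator norms at most $K$ such that, for every profile, block and head,

$$|\mathbb E\psi(\mu_j+W_j^0\Xi\Delta)-\mathsf m_\psi(\mu_j,\Theta_j)|+\|\mathbb E\langle E_j,E_j\rangle-\mathsf v_\psi(\mu_j,\Theta_j)\|_{\mathrm F}\le\eta, \tag{14}$$

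$$\Big\|\mathbb E\langle F,F\rangle-\sum_j|V_j^0|^2\bar\alpha_j^\top\mathbb E\langle E_j,E_j\rangle\bar\alpha_j\Big\|_{\mathrm F}+\|\mathbb E\langle\Xi,F\rangle\|_{\mathrm F}\le\eta, \tag{15}$$

$$\|\mathbb E\langle R_j^0\Xi\Delta,Q_j^0\Xi\Delta\rangle\|_{\mathrm F}\le\eta. \tag{16}$$

*Proof of (6).* Fix a profile. The array $\Xi$ entering a block depends only on matrices of earlier blocks, and $E_j$ depends in addition only on $W_j^0$. Apply Lemma 9 to one matrix at a time, conditionally on all the others:

- for (14), to $W_j^0$ with $X=\Xi\Delta$;
- for (15), to $V_j^0$ with $X=E_j\bar\alpha_j$, $\psi=\mathrm{id}$, $\mu=0$, and with $Y=\Xi$ or $Y=V_k^0E_k\bar\alpha_k$ for $k\ne j$;
- for (16), to $Q_j^0$ with $X=\Xi\Delta$ and $Y=R_j^0\Xi\Delta$.

Lemma 8 verifies the hypotheses. All left sides are therefore at most $C\Lambda^C(p^{-1/2}+t)$, except with probability $Ce^{-t^2p^2}$.

Profiles form a bounded subset of a normed space of dimension at most $Cp$. They have a $\delta$-net of size at most $(C/\delta)^{Cp}\le e^{Cp\Lambda}$. Take $t=C'\delta\sqrt\Lambda$. Since $\delta^2p\ge1$, a large constant $C'$ makes the union bound over the net at most $e^{-\delta^2p^2}$. By Lemmas 7 and 8, the left sides of (14)–(16) are $C\Lambda$-Lipschitz in the profile. The bounds thus extend from the net to all profiles. □

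### B.4 Proof of Theorem 1

The remaining argument uses no randomness in the weights. Fix a configuration in $\mathcal G$, and a network and input as in the theorem. Use the profile produced by their scalar pass, with $u=\operatorname{clip}_\Lambda\bar U$. This profile may depend on the reference matrices, because (14)–(16) hold for every profile.

Assume first that the activations are smooth. At the entrance of a block, or at the final normalization, put

$$\epsilon=\|H-M-\Xi\|_{L^2}+\|\widetilde\Sigma-\Sigma\|_{\mathrm F}.$$

Initially $\epsilon=0$. Let $\omega=\epsilon+\eta$. We take $\eta$ large enough to dominate all terms of the form $C\Lambda^C\delta$ below, recalling that $p^{-1/2}\le\delta$.

*Radius.* Since $|I-P|\le p^{-1/2}$, equation (10) gives $\|PH-PM-\Xi\|_{L^2}\le C\omega$. Define

$$\widetilde r_s^{\,2}=|PM_s+\Xi_s|^2+\varepsilon=|PM_s|^2+2\langle PM_s,\Xi_s\rangle+|\Xi_s|^2+\varepsilon .$$

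Lemma 6(c) gives $\|\widetilde r_s^{\,2}-\bar r_s^2\|_{L^2}\le C\omega$. We also have

$$|\widetilde r_s-\bar r_s|\le K|\widetilde r_s^{\,2}-\bar r_s^2|,\qquad |r_s-\widetilde r_s|\le|PH_s-PM_s-\Xi_s| .$$

Finally, $Z_s-PH_s/\bar r_s=Z_s(\bar r_s-r_s)/\bar r_s$ and $|Z_s|\le1$. Hence

$$\|r_s-\bar r_s\|_{L^2}+\|Z-\bar Z-\Xi\Delta\|_{L^2}\le C\omega. \tag{17}$$

*Linear maps.* For $W\in\{W_j,Q_j,R_j\}$,

$$WZ-W\bar Z-W^0\Xi\Delta=W(Z-\bar Z-\Xi\Delta)+(W-W^0)\Xi\Delta. \tag{18}$$

By (17) and (10), this has $L^2$ norm at most $C\omega$. The trained matrix acts exactly on the mean. Its difference from $W^0$ meets only centered noise.

*Attention.* The arrays $R_jZ$, $Q_jZ$ and their approximations in (18) are bounded in $|\cdot|$ for every mask. Thus $\langle R_jZ,Q_jZ\rangle$ is within $C\omega$ in $L^2$ of

$$\langle R_j\bar Z+R_j^0\Xi\Delta,\;Q_j\bar Z+Q_j^0\Xi\Delta\rangle .$$

By (16), the mean of this matrix is within $\eta$ of $\langle R_j\bar Z,Q_j\bar Z\rangle$. Its fluctuation is at most $\eta$ by Lemma 6(c). Therefore $\|\alpha_j-\bar\alpha_j\|_{L^2}\le C\omega$.

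*Branch output.* Write $\mathsf m_j=\mathsf m(\mu_j,|W_j|^2\Gamma)$ and $Y_j=\phi(W_jZ+b_j)$. Since $\big||W_j|^2-|W_j^0|^2\big|\le C\delta$, we have $\|\Theta_j-|W_j|^2\Gamma\|_{\mathrm F}\le C\omega$. Equations (14) and (18), with Lemma 7, give

$$\|Y_j-\mathsf m_j-E_j\|_{L^2}+\|\mathbb E\langle E_j,E_j\rangle-\mathsf v(\mu_j,|W_j|^2\Gamma)\|_{\mathrm F}\le C\omega. \tag{19}$$

Now use the identity

$$U-\bar U-F=\sum_j\Big(V_jY_j(\alpha_j-\bar\alpha_j)+V_j(Y_j-\mathsf m_j-E_j)\bar\alpha_j+(V_j-V_j^0)E_j\bar\alpha_j\Big).$$

We have $|Y_j|\le C$ everywhere, and (10) controls the last term. Combining this with (15) and (19),

$$\|U-\bar U-F\|_{L^2}+\|\mathbb E\langle F,F\rangle-\Omega\|_{\mathrm F}\le C\omega. \tag{20}$$

*Dropout and residual sum.* Equations (1), (4) and (11) give

$$H^+-M^+-\Xi^+=(H-M-\Xi)+(1+\zeta)\odot(U-\bar U-F)+\zeta\odot\big(\bar U-u+F-\chi(F)\big).$$

Independence of the current mask gives

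$$\widetilde\Sigma^+=\mathbb E\langle\Xi+F,\Xi+F\rangle+\rho\operatorname{Diag}\mathbb E\langle u+\chi(F),u+\chi(F)\rangle .$$

By (5) and (12), the array $u+\chi(F)$ is within $\eta+\tau_\Lambda$ of $\bar U+F$ in $L^2$. Using $\mathbb EF=0$, (15) and (20), we obtain

$$\epsilon^+\le C(\epsilon+\eta+\tau_\Lambda).$$

After at most $L$ blocks, $\omega\le C(\eta+\tau_\Lambda)$.

Equation (17) now yields (7), because $\Xi\Delta$ is bounded and centered, with mean Gram matrix $\Delta\widetilde\Sigma\Delta$. It also yields (8), because $\mathbb E\|A\Xi_s\|_2^2\le[\Xi]^2\|A\|_{\mathrm F}^2$. The factors $|W_j|^2$ and $|V_j|^2$ entered only through being within $C\delta$ of their reference values. This proves the last sentence of the theorem.

*Lipschitz activations.* Smoothness of $\phi$ entered only in (19). Replacing $\psi$ by $\phi$ there costs $C/\Lambda$, and the Hölder bound of Lemma 7 replaces the Lipschitz bound. The right sides of (19) and (20) become $C(\omega+\sqrt\omega+\Lambda^{-1})$. Since $\epsilon^+\le C$ in any case,

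$$\epsilon^+\le C(\epsilon+\eta+\Lambda^{-1}+\tau_\Lambda)^{1/2}.$$

Iterating proves the second form of $\mathfrak e$ when $\eta+\Lambda^{-1}+\tau_\Lambda\le1$. Otherwise it follows from the boundedness of the left side of (17). □

### B.5 Proofs for Section 5

*Proof of Corollary 2.* The point mass at zero is a reference law, so (6) places the zero configuration in $\mathcal G$. Use the last sentence of Theorem 1. Then $\mathsf m(\mu,0)=\phi(\mu)$ and $\Omega=0$, and (4) sums to the stated radius. □

*Proof of Corollary 3.* (a) Every matrix has at least $p/K$ rows, so $|W-W^0|^2\le Kt/p$. Also $\delta^2p^2\ge p$. For the two examples after the corollary, gradient flow satisfies

$$\|W(t)-W(0)\|_{\mathrm F}^2\le t\int_0^t\|\nabla\mathcal L\|^2\le t,$$

and an update of rank $k$ between matrices of operator norm at most $K$ has squared Frobenius norm at most $4K^2k$.

(b) Let $\nu_0$ be the prior, $\nu_\infty$ the posterior and $z$ its normalizing constant. As measures, $\nu_0\le ze^N\nu_\infty\le e^N\nu_0$, and $z\ge e^{-N}$. A Markov kernel that fixes $\nu_\infty$ preserves the first inequality. Thus the posterior and every time marginal of the chain are at most $e^N\nu_0$. They give $\mathcal G^c$ probability at most $e^{N-\delta^2p^2}=e^{-p}$.

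(c) Data processing for the indicator of $\mathcal G^c$ gives $\mathrm{KL}(\nu\|\pi)\ge\nu(\mathcal G^c)\log(1/\pi(\mathcal G^c))-\log2$. Apply (6). □

### B.6 Proofs for Section 6

Put $B=VW$ and $\kappa=\operatorname{Tr}(B)/p$. Then $\|B\|_{\mathrm{op}}\le1$, $|B|=|V|$, and $B$ has the law of $V$ under $\pi$.

**Lemma 10.** *At the test input,*

$$\Big|\mathbb EZ-\frac{\mathbf 1}{R(\kappa)}\Big|\le\frac C{\sqrt p},\qquad\bar Z=\frac{\mathbf 1}{R(0)},\qquad R(\kappa)^2:=\frac2q+\rho|V|^2+2\rho\sqrt q\,\kappa .$$

*Proof.* The first block returns $\zeta_1$. Its squared radius $1+|\zeta_1|^2$ has mean $1/q$ and variance $O(1/p)$. The second block is therefore within $Cp^{-1/2}$ in $L^2$ of

$$\widetilde H=\zeta_1+(1+\zeta_2)\odot(\mathbf 1+\sqrt q\,B\zeta_1).$$

Direct expansion gives $\mathbb E\widetilde H=\mathbf 1$ and $1+\mathbb E|\widetilde H|^2=R(\kappa)^2$.

We bound the variance of $f=|\widetilde H|^2$ by $\mathbb E\,\mathcal Df$. The array $\widetilde H$ is affine in $\zeta_1$ with bounded operator norm. The first mask thus contributes $O(1/p)$, as in Lemma 6(c). Flipping bit $i$ of the second mask changes $f$ by at most $C(1+(B\zeta_1)_i^2)/p$. Since $\mathbb E(B\zeta_1)_i^4\le C$, these bits also contribute $O(1/p)$. The final radius is hence within $Cp^{-1/2}$ of $R(\kappa)\ge1$ in $L^2$, which proves the first claim.

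The pass gives $(M,\Sigma)=(0,\rho)$ after the first block and $(\mathbf 1,\,2\rho+\rho|V|^2)$ after the second. Its final radius is $R(0)$. □

*Proof of Theorem 4.* Let $G$ have independent $\mathcal N(0,1/(16p))$ entries, without conditioning. Its normalized trace $\kappa_G$ has law $\mathcal N(0,1/(16p^2))$ and is independent of $G-\kappa_GI$. Since $\|G\|_{\mathrm{op}}\to1/2$ in probability, $\|G-\kappa_GI\|_{\mathrm{op}}\le3/4$ with probability at least $1/2$ for large $p$. On this event, $\kappa_G\in[\delta,2\delta]$ implies $\|G\|_{\mathrm{op}}\le1$. Therefore

$$\pi(\kappa\ge\delta)\ge\tfrac12\,\mathbb P\big(\kappa_G\in[\delta,2\delta]\big)\ge e^{-C\delta^2p^2}. \tag{21}$$

Run the method on $V$. Let $\mathcal S$ be the span of the vectors submitted to $V$ and the answers returned by $V^\top$. Set $V'=V(2P_{\mathcal S}-I)$, where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. Then $V'V'^\top=VV^\top$, and every query has the same answer for $V'$. The method returns the same $\widehat Z$ for both matrices.

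The pairs $(W,V)$ and $(W,V')$ have the same law. Indeed, $V=(VV^\top)^{1/2}O$, where $O$ is Haar orthogonal and independent of $(W,VV^\top)$. Given these matrices, each query reveals one vector and its image under $O$. By induction on the queries, $O$ is conditionally uniform among the orthogonal maps with the observed restriction to $\mathcal S$. That conditional law is invariant under right multiplication by $2P_{\mathcal S}-I$.

On the event $\kappa\ge\delta$,

$$\kappa':=\operatorname{Tr}(V'W)/p\le-\kappa+2\dim(\mathcal S)/p\le0 .$$

Since $|V'|=|V|$ and $\delta\ge Cp^{-1/2}$, Lemma 10 shows that the two true means are at least $2c_1\delta$ apart. The method errs by at least $c_1\delta$ on one of the two matrices. Equality of their laws gives

$$2\,\pi\big(|\widehat Z-\mathbb EZ|\ge c_1\delta\big)\ge\pi(\kappa\ge\delta),$$

and (21) concludes. □

*Proof of Theorem 5.* Let $f_B$ be the final normalized representation without dropout. Use the inputs $x_i=\sqrt p\,e_i-\mathbf 1$ for $1\le i\le p$, each repeated $N/p$ times. Give $x_i$ the label $f_{I/2}(x_i)$ and the loss $\frac14|f_B(x_i)-f_{I/2}(x_i)|^2\in[0,1]$.

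The vector $f_B(x_i)$ is the normalization of $\sqrt p\,e_i+\mathbf 1+\sqrt{p/2}\,Be_i$. The map $h\mapsto h/\sqrt{1+|h|^2}$ is bi-Lipschitz on $\{|h|\le3\}$, with absolute constants. The total loss is therefore bounded above and below by positive constant multiples of $N|B-I/2|^2$.

Since $|B-I/2|\ge|\kappa-1/2|$, the total loss is at least $c_2N$ on $\{\kappa\le1/4\}$, for an absolute $c_2>0$. Choose an absolute $\sigma\in\,]0,1/2]$ such that it is at most $c_2N/2$ on

$$\mathcal B=\{B:\|B-I/2\|_{\mathrm{op}}\le\sigma\}.$$

The set $\mathcal B$ lies in the unit operator-norm ball and has $\sigma^{p^2}$ times its volume. On that ball, the prior density is proportional to $e^{-8p\|B\|_{\mathrm F}^2}$ and varies by a factor of at most $e^{8p^2}$. Thus $\pi(\mathcal B)\ge e^{-C_1p^2}$ for an absolute $C_1$.

The posterior probability of $\{\kappa\le1/4\}$ is consequently at most $e^{C_1p^2-c_2N/2}$. This is at most $e^{-p^2}$ when $N\ge Cp^2$. On the complement, Lemma 10 gives

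$$|\mathbb EZ-\bar Z|\ge\frac1{R(0)}-\frac1{R(1/4)}-\frac C{\sqrt p}\ge c_1$$

for large $p$, after decreasing $c_1$ if necessary. □
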